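# A Short Proof That a Hierarchy of Learning Automata Learns the Globally Optimal Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thathachar and Sastry gave an estimator algorithm by which a tree of learning automata finds its globally optimal path. A short, self-contained proof of their convergence theorem is presented. The random choices are generated so that time falls into rounds that do not depend on the step sizes, and a path whose probability stays above a fixed threshold is selected in every round. This one observation yields both the initial exploration and the final convergence. The only limit theorem used is the strong law of large numbers for independent, identically distributed variables. The proof covers constant step sizes, every type of hierarchy, and reactions that may be dependent across levels.

## 1. INTRODUCTION

A decision maker who does not know the value of the available actions must find it out by trying them. A learning automaton does so by drawing its actions from a probability vector, which it revises as the environment responds [1]. In an estimator algorithm the revision is guided by running estimates of the rewards [2].

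When a decision has several stages, the automata can be placed at the nodes of a tree. The best path may then contain actions that are not the best of their own automata. Thathachar and Sastry [3] met this difficulty by passing estimates up the tree. Their main theorem says that, for small step sizes, the probability of selecting the best path is eventually close to one, with high confidence. Their proof quotes two propositions from earlier work, one on exploration and one on convergence, and combines them by choosing step sizes and sample sizes level by level.

In this paper we prove the theorem directly, using neither proposition. We show that there is an almost surely finite random integer $K$, the same for all step sizes, such that the algorithm converges to the best path whenever the step sizes sum to at most $1/(2K)$. One point of wording must be settled first: the waiting time in the theorem has to be allowed to depend on the step sizes. Read in its printed order, the statement in [3] forbids this and is false (Remark 1).

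The closest later work known to us concerns the related pursuit algorithm, analyzed in [4, 5]. Martin and Tilak [6] observed that those analyses need the estimates to be accurate at all late instants simultaneously, but control them only one instant at a time. The same passage occurs between (24) and (25) of [3]. Their repair uses decreasing step sizes and a comparison of moment generating functions. Zhang, Granmo, Oommen, and Jiao [7] treat an absorbing variant with a constant step size by means of submartingales and regular functions. Trees of pursuit automata are studied in [8, 9].

Several of our ingredients are borrowed. The plan of exploring, fixing the ranking of the estimates, and then converging is that of [3]. Bounds like those of our Proposition 1 are customary for pursuit algorithms [4–6]. Drawing the rewards in advance is standard for bandit problems [10], reserving a fixed part of a probability distribution is the idea of splitting [11], and periods in which every component is updated are familiar from asynchronous iteration [12]. Armstrong [13] runs hierarchies on common random numbers for a different purpose. Our contribution is to combine these devices so that one sequence of rounds carries the whole proof.

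Section 2 describes the model. Section 3 gives the algorithm, the theorem, and the complete proof. Section 4 discusses the hypotheses and two by-products, and Section 5 concludes.

## 2. THE HIERARCHY AND ITS ENVIRONMENT

The hierarchy has $N$ levels, and each automaton has $r\ge2$ actions. We label everything by words over $\{1,\dots,r\}$. Each word $v$ of length $|v|<N$, including the empty word, carries an automaton $A_v$ with actions $v1,\dots,vr$. These actions are *siblings* of one another, and they and $A_v$ lie at level $|v|+1$. A *path* is a word $w$ of length $N$. We write $a\le w$ if the action $a$ is a prefix of $w$.

At instant $k=0,1,\dots$, action $a$ has probability $p_a(k)$ within its automaton. A path is selected by descending from the root according to these probabilities, and the $N$ automata visited are called *active*. The environment then returns reactions $(\beta_1,\dots,\beta_N)\in[0,1]^N$.

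The environment is stationary. Given the past and the selected path $w$, the law of the reaction vector depends only on $w$, and $\beta_{|a|}$ has mean $d_a$ for each $a\le w$. The components need not be independent. This includes the $P$-, $Q$-, and $S$-models and the Markovian decision example of [3].

The probability and the reward probability of a path are

$$
\pi_w(k)=\prod_{a\le w}p_a(k),\qquad \chi_w=\prod_{a\le w}d_a .
$$

A path is *optimal* if it maximizes $\chi_w$. No local optimality is assumed, so the hierarchy is of type III, the most general type in [3].

## 3. THE ALGORITHM AND ITS CONVERGENCE

**Definition 1.** The *cumulative reward probability* of an action $a$ is

$$
E_a=d_a\quad(|a|=N),\qquad E_a=d_a\max_j E_{aj}\quad(|a|<N). \tag{1}
$$

The following is Algorithm I of [3] in the present notation.

**ALGORITHM I.** Fix step sizes $\lambda_1,\dots,\lambda_N\in(0,1)$ and a strictly increasing function $f:[0,1]\to[0,1]$. The action probabilities start at fixed positive values. The estimates $\hat d_a,\hat E_a,F_a$ start anywhere in $[0,1]$, except that $F_a\equiv1$ when $|a|=N$. At instant $k$, an active automaton $A_v$ at level $n$ that has selected $a$ makes three updates.

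1. For each sibling $b$ of $a$, compute from the values at instant $k$

$$
\tau_b=\lambda_n\bigl[f(\hat E_a)-f(\hat E_b)\bigr]\times
\begin{cases}
p_b & \text{if } \hat E_a>\hat E_b,\\[2pt]
(1-p_b)\,p_a/(r-1) & \text{otherwise.}
\end{cases} \tag{2}
$$

   Set $p_b(k+1)=p_b(k)-\tau_b$ and $p_a(k+1)=p_a(k)+\sum_b\tau_b$.

2. Let $\hat d_a(k+1)$ be the mean of the reactions $\beta_n$ received at all selections of $a$ so far, including this one. The siblings of $a$ keep their values of $\hat d$.

3. For every action $b$ of $A_v$, including $a$, set

$$
\hat E_b(k+1)=\hat d_b(k+1)F_b(k),\qquad\text{and then}\qquad F_v(k+1)=\max_j\hat E_{vj}(k+1). \tag{3}
$$

Inactive automata change nothing.

As in [3], we make one assumption on the rewards.

**A1.** Exactly one path, denoted by $m$, is optimal.

**Theorem 1.** *Let the hierarchy use Algorithm I, and assume A1. For every $\delta>0$ there is a $\lambda^*>0$ with the following property. For all $\epsilon>0$ and $\lambda_1,\dots,\lambda_N\in(0,\lambda^*)$, there is an $N_0<\infty$ such that*

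$$
\operatorname{Prob}\bigl[\,|\pi_m(k)-1|<\epsilon\ \text{ for all } k\ge N_0\,\bigr]>1-\delta. \tag{4}
$$

This gives the conclusion (13) of [3], with $\lambda_1^*=\dots=\lambda_N^*=\lambda^*$. In (4), moreover, a single event serves for all $k\ge N_0$.

We first record two deterministic properties of the updates.

**Proposition 1.** *Step 1 preserves probability vectors, and the following hold for every action $c$ at level $n$.*

(a) *$p_c(k+1)\ge(1-\lambda_n)p_c(k)$.*

(b) *Suppose that $f(\hat E_c(k))-f(\hat E_b(k))\ge\gamma>0$ for every sibling $b$ of $c$. Then $p_c(k+1)\ge p_c(k)$. If $c$ is selected at instant $k$, then also*

$$
1-p_c(k+1)\le(1-\gamma\lambda_n)\bigl(1-p_c(k)\bigr).
$$

*Proof.* Only active automata need be considered. By (2), an unselected action $b$ loses at most $\lambda_np_b$, and the selected action $a$ loses at most $\lambda_np_a/(r-1)$ to each of its $r-1$ siblings. The total is conserved. This proves the first assertion and (a).

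In (b), if $c$ is not selected, then $\tau_c\le0$. If it is selected, it gains $\sum_b\tau_b\ge\gamma\lambda_n\sum_bp_b=\gamma\lambda_n(1-p_c)$. ∎

Put $\Lambda=\lambda_1+\dots+\lambda_N$. Multiplying (a) along a path gives

$$
\pi_w(k)\ \ge\ \pi_w(0)\prod_{n=1}^N(1-\lambda_n)^k\ \ge\ (1-k\Lambda)\,\pi_w(0). \tag{5}
$$

**Proposition 2.** *Let $t_0<\dots<t_N$, and suppose that every path is selected in each interval $[t_{h-1},t_h)$. If $|\hat d_a(k)-d_a|\le\eta$ for all $a$ and all $k\ge t_0$, then $|\hat E_a(k)-E_a|\le N\eta$ for all $a$ and all $k\ge t_N$.*

*Proof.* We show by induction on $h=1,\dots,N$ that the error is at most $h\eta$ when $|a|=N+1-h$ and $k\ge t_h$. Let $t$ be the last instant before $k$ at which the automaton owning $a$ was active. Then $t\ge t_{h-1}$ and

$$
\hat E_a(k)=\hat d_a(t+1)F_a(t).
$$

The first factor is within $\eta$ of $d_a$. If $h=1$, the second factor is $1$. If $h>1$, then $A_a$ has been active before $t$, so $F_a(t)=\max_j\hat E_{aj}(t)$. By induction this is within $(h-1)\eta$ of $\max_jE_{aj}$. All factors lie in $[0,1]$, so the error of the product is at most the sum of the two errors. ∎

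**Proof of Theorem 1.**

*Constants.* Let $a\le m$, let $b$ be a sibling of $a$, and let $D\ge0$ be the product of the reward probabilities of the actions preceding them. By (1) and A1,

$$
DE_a=\chi_m>\max_{w:\ b\le w}\chi_w=DE_b ,
$$

so $E_a>E_b$. Taking minima over all such pairs $(a,b)$, define the positive numbers

$$
\Delta=\min\,(E_a-E_b),\qquad \gamma=\min\,\bigl[f(E_a-\Delta/3)-f(E_b+\Delta/3)\bigr].
$$

Put $\eta=\Delta/(3N)$ and $q=\tfrac12\min_w\pi_w(0)$.

*Drawing the randomness in advance.* For each path $w$, draw an infinite list of independent reaction vectors with the law belonging to $w$. The $t$th selection of $w$ will receive the $t$th entry. Draw also $U_0,U_1,\dots$ uniformly from $[0,1)$. All these draws are independent.

Reserve disjoint intervals $J_w\subset[0,1)$ of length $q$, one for each path. At instant $k$, first give each path $w$ the leftmost part of $J_w$ of length $\min(q,\pi_w(k))$. Then hand out the rest of $[0,1)$ from left to right, in a fixed order of the paths, so that $w$ owns total length $\pi_w(k)$. Select the path that owns $U_k$.

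Given the past, $w$ is selected with probability $\pi_w(k)$ and receives a fresh reaction vector. The process therefore has the law described in Section 2. By construction,

$$
U_k\in J_w\ \text{ and }\ \pi_w(k)\ge q\quad\Longrightarrow\quad w\text{ is selected at instant }k. \tag{6}
$$

Cut time into consecutive *rounds* $[T_{s-1},T_s)$, with $T_0=0$. A round ends as soon as its numbers $U_k$ have visited every $J_w$. By the strong law of large numbers, the following two statements hold almost surely.

- Every $J_w$ is visited infinitely often, so every round ends.
- There is a least integer $M\ge1$ such that, for every list and every $t\ge M$, the average of the first $t$ entries is within $\eta$ of its expectation in each component.

Put $K=T_{M+N}$. None of $T_s$, $M$, $K$ depends on the step sizes. Fix an outcome for which both statements hold, and suppose that $\Lambda\le1/(2K)$.

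*The first $M+N$ rounds.* By (5), $\pi_w(k)\ge q$ for all $w$ and all $k\le K$. By (6), every path is selected in each of these rounds.

For $k\ge T_M$, the estimate $\hat d_a(k)$ is therefore a weighted mean, over the paths through $a$, of list averages with at least $M$ terms each. Hence $|\hat d_a(k)-d_a|\le\eta$. Proposition 2, with $t_h=T_{M+h}$, gives

$$
|\hat E_a(k)-E_a|\le\Delta/3\qquad\text{for all } a \text{ and all } k\ge K. \tag{7}
$$

*The later rounds.* By (7) and the definition of $\gamma$, Proposition 1(b) applies to every action of $m$ at every instant $k\ge K$. Their probabilities never decrease again, so $\pi_m(k)\ge\pi_m(K)\ge q$. By (6), $m$ is selected in every later round. Proposition 1(b) now gives, for every $s\ge0$,

$$
1-\pi_m(k)\ \le\ \sum_{a\le m}\bigl(1-p_a(k)\bigr)\ \le\ \sum_{n=1}^N(1-\gamma\lambda_n)^s\qquad\text{for all } k\ge T_{M+N+s}. \tag{8}
$$

*Choice of $\lambda^*$ and $N_0$.* Choose $K_0\ge1$ with $\operatorname{Prob}[K>K_0]<\delta/2$, and put $\lambda^*=1/(2NK_0)$. Given $\epsilon$ and step sizes in $(0,\lambda^*)$, choose $s$ so that the last sum in (8) is less than $\epsilon$. Then choose $N_0$ with $\operatorname{Prob}[T_{M+N+s}>N_0]<\delta/2$. With probability greater than $1-\delta$, both $\Lambda\le1/(2K)$ and $T_{M+N+s}\le N_0$ hold, so (8) proves (4). ∎

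## 4. DISCUSSION OF THE RESULT

Nothing in this section is needed for the proof above.

**Remark 1 (order of the quantifiers).** In [3], $N_0$ is introduced before the step sizes are chosen. No single $N_0$ can serve for all small step sizes. Indeed, summing (5) over $w\ne m$ gives, on every run,

$$
1-\pi_m(N_0)\ge(1-N_0\Lambda)\bigl(1-\pi_m(0)\bigr).
$$

For fixed $N_0$ and $\epsilon<1-\pi_m(0)$, the right side exceeds $\epsilon$ once $\Lambda$ is small enough. The dependence allowed in Theorem 1 is thus unavoidable. Our proof does give one $N_0$ for all step sizes in $[\mu,\lambda^*)$, for any $\mu>0$, because one value of $s$ serves for all of them.

**Remark 2 (conventions).** We read the monotonicity of $f$ in [3] as strict, since a constant $f$ would freeze the probabilities. Continuity of $f$ is not needed. Positivity of the initial probabilities cannot be dropped either, since an action that starts with $p_a=\hat d_a=\hat E_a=0$ is never selected.

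The sample means may also be started with up to $z$ preliminary observations per action. These shift a mean of $t$ new observations by at most $z/t$. It then suffices to define $M$ with $\eta/2$ in place of $\eta$ and to require $M\ge2z/\eta$.

**Remark 3 (pursuit).** Step 1 enters the proof only through Proposition 1. That proposition also holds for the pursuit update $p\mapsto(1-\lambda_n)p+\lambda_ne$, where $e$ is the unit vector of an action with the largest estimate. Theorem 1 therefore holds for this update too. With $N=1$, the same proof gives the $\epsilon$-optimality of the ordinary pursuit algorithm, without the decreasing steps of [6] or the absorbing modification of [7].

**Remark 4 (probability of failure).** By (8), convergence can fail only if $K>1/(2\Lambda)$, apart from a null set. This event is exponentially unlikely.

Hoeffding's inequality [14] states that the mean of $t$ independent $[0,1]$-valued variables differs from its expectation by more than $\eta$ with probability at most $2e^{-2t\eta^2}$. The round lengths are independent and identically distributed, with $\operatorname{Prob}[T_1>t]\le r^N(1-q)^t$. Hence $g=\mathbb E\,e^{\theta T_1}$ is finite for some $\theta>0$. For every integer $L\ge1$,

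$$
\operatorname{Prob}[K>x]\le\operatorname{Prob}[M>L]+\operatorname{Prob}[T_{L+N}>x]\le2Nr^N\sum_{t\ge L}e^{-2t\eta^2}+g^{L+N}e^{-\theta x}.
$$

Taking $x=1/(2\Lambda)$ and $L=\lceil\theta x/(2\log g)\rceil$, we obtain

$$
\operatorname{Prob}\bigl[\pi_m(k)\to1\bigr]\ge1-Ce^{-c/\Lambda},
$$

with constants $C,c>0$ that do not depend on the step sizes.

## 5. CONCLUSIONS

We have proved the convergence theorem of [3] from the update equations and the strong law of large numbers. The two results quoted there are replaced by two uses of the implication (6). Early on it applies to every path, because the probabilities have had no time to fall. Later it applies to the optimal path, because the probability of that path can no longer fall.

Working with whole paths removes the level-by-level choice of step sizes and sample sizes. Working with one outcome at a time removes any need for martingale theorems, regular functions, or conditioning on the future behavior of the estimates, and so the gap described in [6] does not arise. The one induction that remains, in Proposition 2, accounts for the delay in passing estimates upward, which equation (14) of [3] leaves out. The argument applies unchanged to any probability update that satisfies Proposition 1.
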